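\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\bsth}{\boldsymbol{\theta}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
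\allowdisplaybreaks

\begin{document}

\title{One Honest Cluster Is Worth a Test: Limits of Stateless Relay Learning under Malicious Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pigeon-SL protects split learning against $N$ malicious clients by training $N+1$ clusters per round, so that one is honest, and passing on the model that validates best. We determine what one honest cluster per round can achieve in a \emph{stateless relay}. In such a protocol, each honest cluster reads the previous round's messages, draws $k$ fresh i.i.d.\ samples, and sends a message of bounded length. Nothing else is remembered, and the malicious positions may change between rounds. We allow any task whose data law lies in the convex hull of a finite family with bounded third moments of the likelihood ratios. We prove that the required $k$ is the number of samples needed to \emph{either refute a proposed model or solve the task with its help}. The equivalence holds for constant error probability, up to a constant factor in that probability and up to logarithmic factors, including logarithms of the message length and the number of rounds. The lower bound covers every stateless relay. The matching protocol needs no shared dataset and succeeds at a uniformly random round, but is not computationally efficient in general. For Gaussian mean estimation in dimension $d$, an efficient protocol attains the optimal squared error after $T$ rounds, which is $\min\{1,d/(kT)+\sqrt d/k\}$ up to logarithms. For parity learning, each cluster needs nearly as much data as it would need alone, whereas with $2N+1$ clusters a number of samples independent of $d$ suffices.
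\end{abstract}

\section{Introduction}

In split learning (SL) \cite{gupta}, a model is trained by handing it from one client to the next. No client needs enough data to learn alone, because the model carries forward what earlier clients have learned. The same hand-off makes the process fragile, since a malicious client can pass on something else.

Park, Quek and Seo \cite{pigeon} proposed Pigeon-SL as a defense. In each round, the access point (AP) divides the clients into $N+1$ clusters, where $N$ bounds the number of malicious clients. At least one cluster is then honest. Every cluster trains a candidate, and the candidate with the lowest validation loss starts the next round. The scheme needs no honest majority and keeps no record of who behaved well.

The convergence bound in \cite{pigeon} concerns stationarity, and its proof identifies the validation loss with the objective \cite[Lemma~2]{pigeon}. With finitely many validation samples, a slightly worse candidate can win. So can an equally accurate candidate that has lost information needed later. This leaves the central question open: \emph{does one honest cluster per round allow knowledge to accumulate, and how much data must that cluster hold?}

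We answer this question for stateless relay protocols, with arbitrary models, training rules and selection rules. Under a moment condition on the data, knowledge accumulates when a single cluster can \emph{test} a proposed model. Up to logarithmic factors, it does not accumulate otherwise. Testing can be much cheaper than learning. For a $d$-dimensional Gaussian mean, or a distribution on $d$ points, the relay reduces the data needed per cluster from order $d/\epsilon^2$ to about $\sqrt d/\epsilon^2$. For parities, testing is as hard as learning, and the relay saves at most logarithmic factors.

Both directions are reductions. A test that refutes the current model yields a better model, and the improvement exceeds what malicious candidates can take away in one round. Conversely, malicious clusters can run the protocol on a fictitious history. Unless a few rounds of honest data expose the fiction, everything learned earlier is forgotten.

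\subsection{Related Work}
\subsubsection{Validation-Based Defenses}
The closest scheme to Pigeon-SL is Basil \cite{basil}, in which each client on a ring selects among the models of its $N+1$ predecessors. Its analysis also uses selection by exact expected loss. Other methods tolerate a malicious majority through a trusted server that holds clean data and keeps the current model \cite{zeno,liu,bant}, in the spirit of semi-verified learning \cite{csv}. In our setting the current model itself can be forged. Learning along a chain with a finite observation window has been studied for binary hypotheses without adversaries \cite{dot}. Error exponents for binary testing with authenticated Byzantine communication are studied in \cite{mallick}. We know of no earlier characterization of the data needed by a relay without an honest majority.

\subsubsection{Learning and Testing}
Vadhan \cite{vadhan} and Kothari and Livni \cite{kl} relate efficient learning to refutation, with polynomial losses in sample size. Feldman \cite{feldman} characterizes statistical query complexity through reference distributions that either give a solution or can be distinguished from the truth. Our complexity measure and upper bound follow this pattern. Verifying a proposed distribution by an identity test also appears in \cite{chiesa}. The present problem requires a bound on the samples \emph{per round} with only logarithmic loss, and a converse against all protocols with forgeable state.

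\subsubsection{Proof Techniques}
Our protocols use progressive mixtures \cite{yang}, information projection \cite{csiszar}, sparse approximation of mixtures \cite{libarron}, and exponential weights \cite{leung}. Letting faulty parties simulate fictitious executions is classical \cite{flm}, and our information bound is the one used for the index function in one-way communication \cite{knr}. We also need to raise the power of a test. Reverse hypercontractivity has been used for related purposes in strong converses \cite{lvv} and in Gaussian testing \cite{nagda}. We prove a version for general i.i.d.\ samples by a coupling in the style of Marton and Dembo \cite{marton,dembo}.

\subsection{Contributions, Organization and Notations}
\subsubsection{Summarized Contributions}
All results concern the model of Section~II.
\begin{itemize}
\item Under assumptions (A1) and (A2), we give a protocol whose sample size per cluster is the checking complexity of the task (Definition~\ref{def:check}) times a factor logarithmic in the number of clusters, for constant error probability (Theorem~\ref{thm:upper}).
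\item Under the same assumptions, we show that no stateless relay with $N+1$ clusters does better by more than logarithmic factors. The converse extends to any number of clusters up to $2N$, to a shared public dataset, and to longer windows of past messages, with explicit dependence on each (Theorem~\ref{thm:lower}).
\item We obtain nearly tight bounds for distribution estimation, Gaussian means and parities. We also show that the barrier disappears for finite problems once there are $2N+1$ clusters (Section~V).
\end{itemize}

\subsubsection{Organization}
Section~II defines relay protocols, and Section~III constructs ours. Section~IV states the two main theorems. Section~V applies them, and Section~VI concludes. The proofs are in the appendices.

\subsubsection{Notations}
We write $[a]=\{1,\dots,a\}$, $Pf$ for the expectation of $f$ under $P$, and $P^m$ for the product measure. Relative entropy is $D(\cdot\Vert\cdot)$, and $\tv{P-Q}=\sup_E|P(E)-Q(E)|$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants. All spaces are standard Borel.

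\section{System Model}

A \emph{task} consists of a family $\calP$ of distributions on a sample space $\calZ$, a set $\calO$ of answers, and a set $G(P)\subseteq\calO$ of acceptable answers for each $P\in\calP$. For example, $G(P)$ may be the set of classifiers with error at most $\epsilon$. The data follow an unknown $P\in\calP$.

A \emph{stateless relay protocol} runs for $T$ rounds with $R$ clusters per round, of which at most $N<R$ are malicious. A shared dataset $\calD_o\sim P^{D_o}$, possibly empty, and public random coins are first shown to everyone, including the adversary. Round $t$ proceeds as follows.
\begin{enumerate}
\item The adversary, who knows $P$ and the entire past, chooses the malicious clusters. It also names one honest cluster $r_t$ whose answer will be scored.
\item Each honest cluster reads the messages sent to it in the previous $W$ rounds, labeled by sender, and draws $k\ge1$ fresh samples from $P$.
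\item Each honest cluster computes an answer in $\calO$ and a message of $S\ge1$ bits. It may use any randomized rule, which can depend on its index, on $t$, and on the public information. The message goes to all clusters of the next $W$ rounds.
\item Malicious clusters send arbitrary $S$-bit strings, possibly different ones to different recipients.
\end{enumerate}
We call $W$ the \emph{window}. The basic case is $R=N+1$ and $W=1$.

The protocol also fixes the law of a read-out round $\tau\in[T]$, drawn independently of the run. This includes both the last round and the time average used in \cite{pigeon}. The \emph{error} of the protocol is the supremum, over $P\in\calP$ and all adversaries, of the probability that the answer of cluster $r_\tau$ in round $\tau$ lies outside $G(P)$.

\begin{remark}[Scope of the Model]\label{rem:scope}
Algorithm~1 of \cite{pigeon} is a relay protocol with $W=1$, provided that parameters have finite precision, honest samples are fresh, and a malicious cluster may return any parameters. Indeed, the AP's selection is a function of the last round's candidates and $\calD_o$. For $R=N+1$ and $W=1$, fresh secret validation samples at the AP are also covered, by counting them in $k$. The model excludes trusted state that outlives the window, such as reputations, secret keys, or a fixed secret validation set. Our lower bounds make no claim about protocols with such state.
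\end{remark}

The general theorems use two assumptions.

\noindent\textbf{(A1)} There is a finite set $\calF$ of distributions whose convex hull $\calC$ contains $\calP$.

\noindent\textbf{(A2)} There are $P_0\in\calF$ and $\Lambda\ge e$ such that every $F\in\calF$ has a density $f$ with respect to $P_0$ satisfying $P_0f^3\le\Lambda$.

By convexity, (A2) extends to all of $\calC$. Lower-case letters $p,q$ denote the densities of $P,Q$ with respect to $P_0$. As an example, consider classification with $b\ge2$ classes and a known input law. Let $P_0$ have uniform labels, and let the rest of $\calF$ consist of the laws defined by the quantized networks of any fixed architecture. Then (A2) holds with $\Lambda=b^2$, and $\log|\calF|$ is at most of the order of the number of bits in the weights.

\section{Refutation-Based Relay Learning}
\subsection{Illustrative Example}
The following calculation is only for intuition. Theorem~\ref{thm:gauss} gives the precise statement.

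Suppose that two clusters per round estimate the mean of $\calN(\bsth^*,I_d)$, and that one of them is malicious. Let the last honest candidate be at distance $\epsilon$ from $\bsth^*$. The next honest cluster does not know which of its two inputs is genuine. Combining them with the help of $k$ samples costs about $1/k$ in squared error. A well-tuned gradient step then gains about $k\epsilon^4/d$. The relay progresses when the gain exceeds the cost, that is, when $k$ exceeds $\sqrt d/\epsilon^2$. This is also the sample size needed to test whether a proposed mean is wrong by $\epsilon$ \cite{ingster}.

\subsection{Checking a Proposed Model}
For a general task, the corresponding quantity is the following. It involves neither a network nor an adversary.

\begin{definition}\label{def:check}
A \emph{checker} for $Q\in\calC$, with $K$ samples and error $\beta$, is a randomized map $\sfA_Q:\calZ^K\to\calO\cup\{\bot\}$ such that
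\begin{enumerate}
\item[(i)] on samples from $Q$, it returns $\bot$ (``reject'') with probability at most $\beta$;
\item[(ii)] on samples from any $P\in\calP$, it returns an answer in $\calO\setminus G(P)$ with probability at most $\beta$.
\end{enumerate}
The \emph{checking complexity} $K(\beta)$ is the least $K\ge1$ for which every $Q\in\calC$ has such a checker.
\end{definition}

A learner is a checker that never rejects, so $K(\beta)$ is at most the sample complexity of the task. For distribution estimation, a checker can instead test whether $P=Q$ and return $Q$ if the test passes.

\subsection{Learning Process in Refute-and-Mix}
Fix $\beta\in(0,1/4]$ with $K=K(\beta)<\infty$, and fix the corresponding checkers. Set
\begin{align}
a&=\log(2R)+2, & J&=\lceil 40a/\beta^2\rceil, & m&=JK,\nonumber\\
u&=\beta J/10, & \eta&=1/(m+1), & n&=\lceil\Lambda m(m+1)^2\rceil. \label{eq:par}
\end{align}
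A message is a list $F_1,\dots,F_n$ of members of $\calF$. It represents the model
\begin{align}
Q=\frac{1-\eta}{n}\sum_{i=1}^nF_i+\eta P_0\in\calC. \label{eq:msg}
\end{align}
Malformed messages, and all inputs to the first round, are read as $P_0$.

For a model $Q$ and $\bfz\in\calZ^m$, split $\bfz$ into $J$ groups of $K$ samples and run $\sfA_Q$ independently on each group. Let $\Phi_Q(\bfz)$ be the probability, over the checker's coins, that at least $3\beta J/2$ runs reject. Given the received models $Q_1,\dots,Q_R$, define a probability measure $\Gamma$ on $\calZ^m$ by
\begin{align}
\frac{d\Gamma}{dP_0^m}(\bfz)=\frac1R\sum_{r=1}^R\frac{1+e^u\Phi_{Q_r}(\bfz)}{1+e^uQ_r^m\Phi_{Q_r}}\prod_{j=1}^mq_r(z_j). \label{eq:joint}
\end{align}
The sum over $r$ protects against malicious candidates. The factor involving $\Phi_{Q_r}$ moves probability toward the data sequences that would refute $Q_r$. If $Q_r$ is likely to be refuted, then $\Gamma$ predicts the data better than $Q_r$ does. Algorithm~\ref{alg:main} turns this advantage into a new model. There, $\Gamma_j(\cdot\mid z_{<j})$ denotes the conditional law of the $j$-th coordinate under $\Gamma$.

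\begin{algorithm}[t]
\caption{Refute-and-Mix, as run by an honest cluster}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Models $Q_1,\dots,Q_R$ and $k=m+K$ fresh samples
\STATE Form $\Gamma$ as in \eqref{eq:joint}
\STATE $\bar\Gamma\gets\frac1m\sum_{j=1}^m\Gamma_j(\cdot\mid z_{<j})$, using the first $m$ samples
\STATE $Q^*\gets\arg\min_{Q\in\calC}D(Q\Vert\bar\Gamma)$
\STATE Draw $F_1,\dots,F_n$ independently from the mixture weights of $Q^*$
\STATE Send this list, and let $Q^+$ be the model \eqref{eq:msg} that it represents
\STATE Run $\sfA_{Q^+}$ on the last $K$ samples and return its answer, or any answer if it rejects
\end{algorithmic}
\end{algorithm}

\begin{remark}[Complexity Analysis]
Algorithm~\ref{alg:main} uses $W=1$ and no shared dataset. Its messages have $\lceil n\log_2(2|\calF|)\rceil$ bits and describe an ensemble of models. We do not claim that its steps can be computed efficiently in general. Section~V-B gives an efficient protocol for Gaussian means.
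\end{remark}

\section{Sample Complexity Analysis}
\subsection{Checking Is Sufficient}
Fix the true $P\in\calP$. Call $Q$ \emph{refutable} if $\sfA_Q$ rejects samples from $P$ with probability greater than $2\beta$.

\begin{lemma}\label{lem:drift}
Assume (A1) and (A2). For any fixed inputs to Algorithm~\ref{alg:main} and every $r\in[R]$,
\begin{align}
\bbE\,D(P\Vert Q^+)\le D(P\Vert Q_r)+\frac1m\Big(a-\frac u2\,\one\{Q_r\text{ is refutable}\}\Big).\nonumber
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2). Let $R>N$, $\beta\in(0,1/4]$ and $K(\beta)<\infty$. Algorithm~\ref{alg:main} is a relay protocol with $W=1$, $D_o=0$,
\begin{align}
k\le C\beta^{-2}K(\beta)\log(2R)\qquad\text{and}\qquad S\le C\Lambda k^3\log(2|\calF|).\nonumber
\end{align}
If $T\ge22\beta^{-2}K(\beta)\log\Lambda$ and the read-out round is uniform on $[T]$, its error is at most $4\beta$.
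\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\subsection{Checking Is Necessary}
Now let $N<R\le2N$. Write $h=R-N$ for the guaranteed number of honest clusters, and $\bar k=Whk$ for their total sample size over one window. The next lemma describes an attack in which the malicious clusters behave as if the data had always followed $Q$. Either a few windows of real data give evidence against $Q$, or the protocol's output can be reproduced from a few windows of real data.

\begin{lemma}\label{lem:forge}
Fix a relay protocol with $N<R\le2N$, and fix the values of its shared dataset and public coins. Let $Q$ be a distribution on $\calZ$, let $s\ge1$ be an integer, and put $m=2s\bar k$. There exist an adversary, a function $\Phi:\calZ^m\to[0,1]$, and a randomized simulator using $(s+1)\bar k$ samples, none of which depends on $P$, such that
\begin{enumerate}
\item[(i)] $Q^m\Phi\le\zeta$, where $\zeta=\sqrt{WhS\,2^{-s}}$;
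\item[(ii)] when the fresh samples follow any $P$, the laws of the simulator's output and of the protocol's read-out answer under this adversary differ by at most $T\cdot P^m\Phi$ in total variation.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The test $\Phi$ may have power only of order $1/T$. Repeating it $T$ times would use more samples than the whole protocol does. The following lemma instead uses twice as many samples. It turns a lower bound on the mean of $\Phi$ into a lower bound on the typical value of a new statistic.

\begin{lemma}\label{lem:amp}
For every distribution $Q$ and every $\Phi:\calZ^m\to[0,1]$, there is $\Psi:\calZ^{2m}\to[0,1]$ with $Q^{2m}\Psi=Q^m\Phi$ and the following property. If $P\ll Q$, $P(dP/dQ)\le\Lambda'$ and $P^m\Phi>0$, then
\begin{align}
P^{2m}\log\frac1\Psi\le B\log\frac1{P^m\Phi}+3,\qquad B=278+42\log\big(\Lambda'(m+1)^3\big).\nonumber
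\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

Together, the two lemmas convert any protocol into a checker.

\begin{theorem}\label{thm:lower}
Assume (A1) and (A2). Let $N<R\le2N$, $h=R-N$ and $\beta\in(0,1/4]$. If a relay protocol has error at most $\beta$, then
\begin{align}
K(2\beta)\le D_o+\frac C\beta\,Whk\,\calL^2,\qquad\calL=\log\frac{\Lambda WhkST}{\beta}.\nonumber
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{remark}[Interpretation of the Bounds]
Take $R=N+1\ge2$, $W=1$ and $D_o=0$. For error $\beta\le1/4$,
\begin{align}
k\ge\frac{c\beta\,K(2\beta)}{\calL^2}\ \text{ is necessary,}\qquad k\ge\frac{C\log(2R)}{\beta^2}K(\beta/4)\ \text{ is sufficient,}\nonumber
\end{align}
the latter with the polynomial $S$ and $T$ of Theorem~\ref{thm:upper}. Longer training and larger messages enter the lower bound only through a logarithm. The attack needs no knowledge of $P$ and no access to the honest clusters' samples. For $R=2$ and $W=1$, it places the honest cluster uniformly at random in each round, just as the random partition does in the two-client example of \cite{pigeon}.
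\end{remark}

\section{Results for Specific Tasks}
Table~\ref{tab:tasks} summarizes three applications. All statements of this section are proved in Appendix~E.

\begin{table}[t]
\centering
\caption{Samples per cluster for $R=N+1\ge2$, $W=1$, $D_o=0$, small constant error probability and small $\epsilon$, up to factors polylogarithmic in $d$, $1/\epsilon$, $R$, $S$ and $T$}\label{tab:tasks}
\begin{tabular}{lcc}
\hline
\textbf{Task} & \textbf{One cluster alone} & \textbf{Best relay protocol}\\
\hline
Distribution on $d$ points, total variation $\epsilon$ & $d/\epsilon^2$ & $\sqrt d/\epsilon^2$\\
Gaussian mean in the unit ball, distance $\epsilon$ & $d/\epsilon^2$ & $\sqrt d/\epsilon^2$\\
Parity on $d$ bits, accuracy $0.6$ & $d$ & $d$\\
\hline
\end{tabular}
\end{table}

\subsection{Distribution Estimation}
Let $\calO=\calC$ and $G(P)=\{\hat P:\tv{\hat P-P}\le\epsilon\}$, and write $K_\epsilon$ for the checking complexity. Let $K_{\rm id}(\epsilon)$ be the least positive sample size with which every $Q\in\calC$ can be tested against $\{P\in\calP:\tv{P-Q}>\epsilon\}$, with both error probabilities at most $1/3$.

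\begin{proposition}\label{prop:id}
For $\beta\le1/4$, we have $K_\epsilon(\beta)\le C\log(1/\beta)K_{\rm id}(\epsilon)$. Conversely, $K_{\rm id}(4\epsilon)\le K_\epsilon(1/20)+\lceil2/\epsilon^2\rceil$.
\end{proposition}

Thus the relay is governed by ordinary goodness-of-fit testing. For all distributions on $d\ge2$ points, let $\calF$ consist of the point masses and the uniform law, so that $\Lambda=d^2$. For $\epsilon$ below an absolute constant, $K_{\rm id}(\epsilon)=\Theta(\sqrt d/\epsilon^2)$ \cite{paninski,vv}. This gives the first row of Table~\ref{tab:tasks} for all sufficiently large $d$.

\subsection{Gaussian Means}
Let $P=\calN(\bsth^*,I_d)$ with $\lVert\bsth^*\rVert\le1$, and let $\ell(\bfz;\bsth)=\frac12\lVert\bsth-\bfz\rVert^2$. The population loss $L$ satisfies $\nabla L(\bsth)=\bsth-\bsth^*$.

For even $k$, consider the following protocol. An honest cluster receives $\bsth_1,\dots,\bsth_R$, all zero in the first round. It computes their average losses $\bar\ell_r$ on half of its samples and forms
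\begin{align}
\bar\bsth=\sum_{r=1}^Rw_r\bsth_r,\qquad w_r=\frac{e^{-k\bar\ell_r/4}}{\sum_{r'}e^{-k\bar\ell_{r'}/4}}. \label{eq:soft}
\end{align}
It then takes one gradient step from $\bar\bsth$ on the other half. The step size is $\lambda_t=1/\min\{t,t_0\}$, where $t_0=\lceil\sqrt{d/\alpha}\rceil$ and $\alpha=4\log R+1$. Finally, it projects onto the unit ball and rounds each coordinate toward zero to a multiple of $1/(2k\sqrt d)$. The result is both its message and its answer.

\begin{theorem}\label{thm:gauss}
Let $R=N+1\ge2$ and $W=1$. The protocol above has $D_o=0$ and $S\le Cd\log(2dk)$. Against every adversary, its scored answer $\bsth^T$ in the last round satisfies
\begin{align}
\bbE\lVert\nabla L(\bsth^T)\rVert^2\le\frac2k\Big(\frac dT+2\sqrt{\alpha d}+\alpha\Big). \label{eq:gup}
\end{align}
Conversely, for every relay protocol with these $R$ and $W$, there are $\bsth^*$ in the unit ball and an adversary for which the read-out answer $\hat\bsth$ satisfies
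\begin{align}
\bbE\lVert\nabla L(\hat\bsth)\rVert^2\ge c\min\bigg\{1,\ \frac d{D_o+kT}+\frac{\sqrt d}{D_o+k\log^2(2kST)}\bigg\}. \label{eq:glow}
\end{align}
\end{theorem}

\begin{remark}[Saturation after $\sqrt d$ Rounds]
For about $\sqrt d$ rounds, the relay is as accurate as pooling all honest samples. Further rounds help only through logarithms. This loss meets the smoothness and variance assumptions of \cite{pigeon}, with no heterogeneity. Hence, under the conditions of Remark~\ref{rem:scope} and for fixed $k$, $S$ and $D_o$, the $O(1/\sqrt T)$ bound stated there does not extend to the population loss, whichever training and selection rules are used.
\end{remark}

\subsection{Parities and the Value of an Honest Majority}
Let $\bfx$ be uniform on $\{\pm1\}^d$ and let $y=\prod_{i\in I}x_i$ for an unknown $I\subseteq[d]$. Each such function is computed by a ReLU network with one hidden layer of width $O(d)$. A classifier is acceptable if its accuracy is at least $0.6$. Without attacks, one sample per round and $d+O(1)$ rounds suffice for constant error, by Gaussian elimination.

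\begin{proposition}\label{prop:parity}
If $N<R\le2N$, every relay protocol for parities with error at most $1/40$ satisfies
\begin{align}
D_o+CWhk\log^2(2WhkST)\ge d-7.\nonumber
\end{align}
\end{proposition}

The restriction $R\le2N$ cannot be relaxed.

\begin{proposition}\label{prop:majority}
Let $R\ge2N+1$, let $\epsilon,\beta\in(0,1)$, and let $\calZ$ and $\calP$ be finite. There is a relay protocol with $W=1$, $D_o=0$,
\begin{align}
k=\lceil2\epsilon^{-2}\log(8R)\rceil,\qquad T=1+\lceil8\log(|\calP|^2/\beta)\rceil,\qquad S\le CTRk\log(2|\calZ|),\nonumber
\end{align}
whose last-round answer is a member of $\calP$ within total variation $\epsilon$ of $P$ with probability at least $1-\beta$. Its messages contain raw samples.
\end{proposition}

Distinct parities are at total variation distance $1/2$. So $O(\log(2R))$ samples per cluster suffice with $2N+1$ clusters, whereas nearly $d$ are needed with $N+1$.

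\section{Conclusion}
For stateless relays satisfying (A1) and (A2), one honest cluster per round lets knowledge accumulate when that cluster can check a proposed model. Up to logarithmic factors, this condition is also necessary. For a $d$-dimensional Gaussian mean, it limits the benefit of collaboration to about $\sqrt d$ rounds. Going below the checking threshold requires an additional resource, such as more honest clusters, a longer window, or trusted state. The exact dependence on $h$ and $W$ remains open, as do efficient protocols for general tasks and the case of heterogeneous data.

\appendices
\section{Useful Lemmas with Proofs}
We use the Donsker--Varadhan inequality
\begin{align}
\nu\psi\le D(\nu\Vert P)+\log Pe^\psi. \label{eq:dv}
\end{align}

\begin{lemma}\label{lem:sparse}
Assume (A2). Let $Q^*=\sum_{F\in\calF}\pi_FF$, and let $Q^+$ be the model \eqref{eq:msg} formed from $n$ independent draws from $\pi$. For every $P\in\calC$,
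\begin{align}
\bbE\,D(P\Vert Q^+)\le D(P\Vert Q^*)+\log\frac1{1-\eta}+\frac\Lambda{n\eta^2}.\nonumber
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\bar q=\bbE q^+=(1-\eta)q^*+\eta$. Since $\bar q\ge(1-\eta)q^*$, we have $P\log(p/\bar q)\le D(P\Vert Q^*)+\log\frac1{1-\eta}$. Pointwise,
\begin{align}
\log\frac{\bar q}{q^+}\le\frac{\bar q-q^+}{q^+}=\frac{\bar q-q^+}{\bar q}+\frac{(\bar q-q^+)^2}{\bar q\,q^+}.\nonumber
\end{align}
The first term on the right has mean zero. Since $\bar q,q^+\ge\eta$, the second has mean at most $\sum_F\pi_Ff^2/(n\eta^2)$. Integrate against $P$ and use H\"older's inequality, which gives $P_0(pf^2)\le\Lambda$.
\end{IEEEproof}

The next lemma produces a sample from $\nu$ by choosing between two samples from $P$, and occasionally discarding both. We write $\delta_z$ for the point mass at $z$.

\begin{lemma}\label{lem:couple}
Let $P\ll Q$ with $P(dP/dQ)\le\Lambda'$, let $\eta\in(0,1)$, and define
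\begin{align}
\sfH_{z,z'}=\frac{1-\eta}2(\delta_z+\delta_{z'})+\eta Q. \label{eq:H}
\end{align}
For every distribution $\nu$ with $D(\nu\Vert P)<\infty$, there is a kernel $\kappa_{z,z'}$ such that, for $(z,z')\sim P^2$, we have $\bbE\kappa_{z,z'}=\nu$ and
\begin{align}
\bbE\,D(\kappa_{z,z'}\Vert\sfH_{z,z'})\le\Big(278+42\log\frac{\Lambda'}{\eta^3}\Big)D(\nu\Vert P)+2\eta+\log\frac1{1-\eta}.\nonumber
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $f=d\nu/dP$ and $\phi(x)=x\log x-x+1\ge0$, so that $D:=D(\nu\Vert P)=P\phi(f)$. Put
\begin{align}
E=\{|f-1|\le\tfrac12\},\qquad g=(f-1)\one_E,\qquad\varepsilon=P(|f-1|\one_{E^c}).\nonumber
\end{align}
Since $Pf=1$, we have $|Pg|\le\varepsilon$. On $[\frac12,\frac32]$ we have $\phi''\ge2/3$, and hence $\phi(x)\ge(x-1)^2/3$. By convexity, $\phi(x)\ge|x-1|/6$ outside this interval. Therefore
\begin{align}
Pg^2\le3D,\qquad\varepsilon\le6D.\nonumber
\end{align}

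\emph{Construction.} Let $b_1=\frac12(1+g(z)-g(z'))\in[0,1]$ and $b_2=1-b_1$. Set
\begin{align}
a_1=\frac{b_1\one_E(z)}{1+2\varepsilon},\qquad a_2=\frac{b_2\one_E(z')}{1+2\varepsilon},\qquad a_0=1-a_1-a_2\ge0.\nonumber
\end{align}
The measure $\bbE[a_1\delta_z+a_2\delta_{z'}]$ has density $\one_E(f-Pg)/(1+2\varepsilon)$ with respect to $P$. Let $\rho$ be $f$ minus this density. On $E$,
\begin{align}
\rho=\frac{2\varepsilon f+Pg}{1+2\varepsilon}\in[0,4\varepsilon]\qquad\text{and}\qquad\rho\le f\le\tfrac32.\nonumber
\end{align}
On $E^c$, we have $\rho=f\le3|f-1|$. Thus $w:=P\rho=\bbE a_0\le7\varepsilon\le42D$. Let $\bar\rho$ be the distribution with density $\rho/w$ with respect to $P$, and define
\begin{align}
\kappa_{z,z'}=a_1\delta_z+a_2\delta_{z'}+a_0\bar\rho.\nonumber
\end{align}
If $w=0$, then $a_0=0$ almost surely, and all terms involving $\bar\rho$ are omitted. By construction, $\bbE\kappa_{z,z'}=\nu$.

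\emph{Cost.} Compare $\kappa_{z,z'}$ and $\sfH_{z,z'}$ component by component. The chain rule and data processing give
\begin{align}
\bbE\,D(\kappa_{z,z'}\Vert\sfH_{z,z'})\le\bbE\sum_{i=1}^2a_i\log(2a_i)+\log\frac1{1-\eta}+w\log\frac1\eta+wD(\bar\rho\Vert Q). \label{eq:cost}
\end{align}
For the first term, use $x\log x\le(x-1)+(x-1)^2$, the inequality $a_1+a_2\le1$, and symmetry. Since $0\le b_1-a_1\le1$ and $\bbE(b_1-a_1)=w/2$,
\begin{align}
\bbE\sum_{i=1}^2a_i\log(2a_i)\le\bbE(2a_1-1)^2\le2\,\bbE\big(g(z)-g(z')\big)^2+8\,\bbE(b_1-a_1)\le12D+4w.\nonumber
\end{align}
For the last term, \eqref{eq:dv} with $\psi=\log(dP/dQ)$ gives $D(\bar\rho\Vert Q)\le2D(\bar\rho\Vert P)+\log\Lambda'$. Moreover,
\begin{align}
wD(\bar\rho\Vert P)=P(\rho\log\rho)+w\log\frac1w\le(w+7D)+\Big(w\log\frac1\eta+\eta\Big).\nonumber
\end{align}
Here $\rho\log\rho\le\rho$ on $E$, the integral over $E^c$ is at most $D+\varepsilon\le7D$, and $w\log(\eta/w)\le\eta$. Hence \eqref{eq:cost} is at most
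\begin{align}
26D+w\Big(6+\log\frac{\Lambda'}{\eta^3}\Big)+2\eta+\log\frac1{1-\eta}.\nonumber
\end{align}
Since $\Lambda'\ge1$ and $w\le42D$, the claim follows.
\end{IEEEproof}

\section{Proofs of Lemma~\ref{lem:drift} and Theorem~\ref{thm:upper}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:drift}]
Under $Q_r$, each of the $J$ runs of the checker rejects with probability at most $\beta$. The multiplicative Chernoff bound gives $Q_r^m\Phi_{Q_r}\le e^{-\beta J/10}=e^{-u}$. Thus the denominators in \eqref{eq:joint} are at most $2$. If $Q_r$ is refutable, the lower-tail Chernoff bound gives $P^m\Phi_{Q_r}\ge1-e^{-\beta J/16}\ge1/2$.

By concavity, $\log(1+e^ux)\ge ux$ for $x\in[0,1]$. Keeping only the $r$-th term in \eqref{eq:joint}, we obtain
\begin{align}
D(P^m\Vert\Gamma)\le mD(P\Vert Q_r)+\log(2R)-\frac u2\one\{Q_r\text{ is refutable}\}. \label{eq:b1}
\end{align}
Convexity of relative entropy and the chain rule give
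\begin{align}
\bbE\,D(P\Vert\bar\Gamma)\le\frac1m\sum_{j=1}^m\bbE\,D\big(P\Vert\Gamma_j(\cdot\mid z_{<j})\big)=\frac1mD(P^m\Vert\Gamma). \label{eq:b2}
\end{align}

Every $q_r$ is at least $\eta$, so the density of $\bar\Gamma$ is at least $\eta/(1+e^u)$. The function $D(\cdot\Vert\bar\Gamma)$ is therefore finite on $\calC$. It is lower semicontinuous in the mixture weights, so its minimum is attained. Csisz\'ar's inequality \cite{csiszar} states that the minimizer $Q^*$ over a convex set $\calC$ satisfies
\begin{align}
D(P\Vert Q^*)+D(Q^*\Vert\bar\Gamma)\le D(P\Vert\bar\Gamma)\qquad\text{for all }P\in\calC. \label{eq:b3}
\end{align}
Finally, by Lemma~\ref{lem:sparse} and \eqref{eq:par}, passing from $Q^*$ to $Q^+$ adds at most $2/m$ in expectation. Combining this with \eqref{eq:b1}--\eqref{eq:b3} proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
The bounds on $k$ and $S$ follow from \eqref{eq:par}. Fix $P$ and an adversary. Let $Q^{(t)}$ be the model sent by the scored cluster $r_t$, with $Q^{(0)}=P_0$. Write
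\begin{align}
V_t=\bbE\,D(P\Vert Q^{(t)}),\qquad b_t=\Pr[Q^{(t)}\text{ is refutable}].\nonumber
\end{align}
By Jensen's inequality, $V_0\le\frac12\log P_0p^3\le\frac12\log\Lambda$.

Condition on everything before the samples of round $t$ are drawn. The inputs of cluster $r_t$ are then fixed, and $Q^{(t-1)}$ is among them. Lemma~\ref{lem:drift} gives $V_t\le V_{t-1}+(a-ub_{t-1}/2)/m$. Sum over $t$ and use $V_T\ge0$, $u\ge4a/\beta$ and $m/u=10K/\beta$:
\begin{align}
\sum_{t=0}^{T-1}b_t\le\frac{2aT}u+\frac{2mV_0}u\le\frac{\beta T}2+\frac{10K\log\Lambda}\beta.\nonumber
\end{align}
Since $b_T\le1\le K\log\Lambda/\beta$, it follows that
\begin{align}
\frac1T\sum_{t=1}^Tb_t\le\frac\beta2+\frac{11K\log\Lambda}{\beta T}\le\beta.\nonumber
\end{align}
The last $K$ samples of cluster $r_t$ are independent of $Q^{(t)}$. If $Q^{(t)}$ is not refutable, its checker rejects with probability at most $2\beta$ and returns an unacceptable answer with probability at most $\beta$. The error is therefore at most $4\beta$.
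\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:forge}}
\emph{Step 1: the attack.} Since $R\le2N$, we have $2h\le R$. Call clusters $1,\dots,h$ \emph{side $0$}, and clusters $h+1,\dots,2h$ \emph{side $1$}. Any remaining clusters are always malicious and send the zero string.

Divide the rounds into blocks of $W$, adding dummy rounds to complete the last block. The \emph{transcript} of a block is the list of all messages sent by the two sides in that block. It has $2WhS$ bits. Any message read during block $i$ belongs to block $i-1$ or block $i$.

Define a randomized map $F_i(U^0,X^0,U^1,X^1)$ as follows. During block $i$, each side $b\in\{0,1\}$ follows the honest rules. It uses $U^b$ as its record of block $i-1$ and $X^b\in\calZ^{\bar k}$ as its samples. Within block $i$, both sides read the messages actually sent. The value of $F_i$ is the resulting transcript. For $i\le0$, let $F_i$ return a fixed string, and let $\mu_i$ be the point mass at that string. For $i\ge1$, let $\mu_i$ be the law of $F_i$ when its four arguments are independent, with $U^0,U^1\sim\mu_{i-1}$ and $X^0,X^1\sim Q^{\bar k}$.

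For each block $i$, the adversary draws an independent fair bit. The corresponding side is honest throughout the block, and its first cluster is scored. Exactly $R-h=N$ clusters are then malicious. The other side independently draws a false record from $\mu_{i-1}$ and false samples from $Q^{\bar k}$, and follows the honest rules with them.

Under this attack, the real transcripts $U_i$ form a Markov chain driven by the honest samples. Let $\sfM_i(\pi,Y)$ be the law of $U_i$ when $U_{i-s}\sim\pi$ and the honest samples of blocks $i-s+1,\dots,i$ are fixed to $Y\in\calZ^{s\bar k}$. The definition of $\mu_i$ gives
\begin{align}
\bbE_{Y\sim Q^{s\bar k}}\sfM_i(\mu_{i-s},Y)=\mu_i. \label{eq:stat}
\end{align}

\emph{Step 2: under $Q$, the past is forgotten.} We claim that, for independent $U\sim\mu_{i-s}$ and $Y\sim Q^{s\bar k}$,
\begin{align}
\bbE\tv{\sfM_i(\delta_U,Y)-\sfM_i(\mu_{i-s},Y)}\le\zeta. \label{eq:forget}
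\end{align}

Consider a complete binary tree of depth $s$. Give its leaves $j\in\{0,1\}^s$ independent values $\tilde U_j\sim\mu_{i-s}$. Give each edge independent samples from $Q^{\bar k}$, and each internal node independent coins. Let $\Xi$ denote all edge samples and coins. The value of an internal node at depth $l$ is $F_{i-l}$ applied to the values of its two children and the samples on their edges. By induction, this value has law $\mu_{i-l}$. Let $\tilde U$ be the value of the root, and let $Y_j$ list the samples on the path from leaf $j$ to the root.

Fix $j$. The subtrees and edges leaving this path are mutually independent and independent of $(\tilde U_j,Y_j)$. They supply false records and false samples with exactly the laws used by the adversary. Thus $(\tilde U_j,Y_j,\tilde U)$ has the law of $(U_{i-s},Y,U_i)$ under the attack with samples from $Q$, conditioned on the honest sides being those specified by $j$. For an independent uniform leaf $\sfJ$, the triple $(\tilde U_\sfJ,Y_\sfJ,\tilde U)$ has the unconditional law. The leaves are i.i.d.\ and independent of $\Xi$, so
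\begin{align}
I(\tilde U_\sfJ;Y_\sfJ,\tilde U)\le I(\tilde U_\sfJ;\sfJ,\Xi,\tilde U)
=2^{-s}\sum_jI(\tilde U_j;\tilde U\mid\Xi)
\le2^{-s}I\big((\tilde U_j)_j;\tilde U\mid\Xi\big)\le2^{-s}\cdot2WhS\log2.\nonumber
\end{align}
Since $U$ and $Y$ are independent, the left side equals $\bbE\,D(\sfM_i(\delta_U,Y)\Vert\sfM_i(\mu_{i-s},Y))$. The inequalities of Pinsker and Jensen give \eqref{eq:forget}.

\emph{Step 3: the test.} For $X,Y\in\calZ^{s\bar k}$, define
\begin{align}
\Delta_i(X,Y)=\tv{\sfM_i\big(\sfM_{i-s}(\mu_{i-2s},X),Y\big)-\sfM_i(\mu_{i-s},Y)},\qquad
\Phi=\frac1T\sum_{i=1}^{\lceil T/W\rceil}\Delta_i.\nonumber
\end{align}
Then $\Phi$ takes values in $[0,1]$. If $(X,Y)\sim Q^m$, a draw $U$ from $\sfM_{i-s}(\mu_{i-2s},X)$ has law $\mu_{i-s}$ by \eqref{eq:stat}, and is independent of $Y$. Convexity of total variation and \eqref{eq:forget} give $Q^m\Delta_i\le\zeta$. This proves (i).

\emph{Step 4: the simulator.} Now let the honest samples follow $P$. Let $\nu_i$ be the law of $U_i$, and put $\tilde\nu_i=\bbE_Y\sfM_i(\mu_{i-s},Y)$, where $Y\sim P^{s\bar k}$. Fresh samples are independent of the past, so $\nu_i=\bbE_Y\sfM_i(\nu_{i-s},Y)$. Compare both laws with $\bbE_Y\sfM_i(\tilde\nu_{i-s},Y)$. Data processing and convexity give
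\begin{align}
\tv{\nu_i-\tilde\nu_i}\le\tv{\nu_{i-s}-\tilde\nu_{i-s}}+P^m\Delta_i.\nonumber
\end{align}
For $i\le0$, the two laws coincide. Iterating yields
\begin{align}
\tv{\nu_i-\tilde\nu_i}\le T\cdot P^m\Phi\qquad\text{for all }i\le\lceil T/W\rceil. \label{eq:sim}
\end{align}

The simulator draws the read-out round $\tau$, lying in block $i$, say. It draws a transcript from $\mu_{i-1-s}$ and runs the attacked protocol through blocks $i-s,\dots,i$, using its own $(s+1)\bar k$ samples for the honest side. It returns the scored answer of round $\tau$. Its transcript of block $i-1$ has law $\tilde\nu_{i-1}$, and the real one has law $\nu_{i-1}$. Both executions then apply the same kernel. Thus \eqref{eq:sim} proves (ii). \hfill\IEEEQED

\section{Proofs of Lemma~\ref{lem:amp} and Theorem~\ref{thm:lower}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:amp}]
Write $\bfz\in\calZ^{2m}$ as $m$ pairs $(z_j,z_j')$. With $\eta=1/(m+1)$ in \eqref{eq:H}, define
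\begin{align}
\sfH_\bfz=\bigotimes_{j=1}^m\sfH_{z_j,z_j'},\qquad\Psi(\bfz)=\sfH_\bfz\Phi.\nonumber
\end{align}
This function does not depend on $P$. Under $Q^{2m}$, the pairs are independent and $\bbE\sfH_{z_j,z_j'}=Q$. Hence $Q^{2m}\Psi=Q^m\Phi$.

Let $\gamma=P^m\Phi$, and let $\nu$ have density $\Phi/\gamma$ with respect to $P^m$. The quantity $\nu\log\Phi$ is finite and nonpositive, and
\begin{align}
D(\nu\Vert P^m)=\nu\log\Phi+\log(1/\gamma). \label{eq:tilt}
\end{align}

Draw $\bfz\sim P^{2m}$ and generate $\xi_1,\dots,\xi_m$ in order. To generate $\xi_j$, apply the kernel of Lemma~\ref{lem:couple} to the pair $(z_j,z_j')$, with the conditional law $\nu_j(\cdot\mid\xi_{<j})$ as its target. This pair is independent of $\xi_{<j}$, so $\xi\sim\nu$. Let $\kappa_\bfz$ be the law of $\xi$ given $\bfz$. We have $2\eta+\log\frac1{1-\eta}\le3/m$. Summing Lemma~\ref{lem:couple} over $j$, and applying the chain rule on both sides, gives
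\begin{align}
\bbE\,D(\kappa_\bfz\Vert\sfH_\bfz)\le B\,D(\nu\Vert P^m)+3.\nonumber
\end{align}
By \eqref{eq:dv}, $\log\Psi(\bfz)\ge\kappa_\bfz\log\Phi-D(\kappa_\bfz\Vert\sfH_\bfz)$. Taking expectations and using \eqref{eq:tilt},
\begin{align}
P^{2m}\log\Psi\ge(1-B)\,\nu\log\Phi-B\log\frac1\gamma-3\ge-B\log\frac1\gamma-3.\nonumber
\end{align}
This is the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Fix $Q\in\calC$. Let $s=\lceil C_1\calL^2/\beta\rceil$, with $C_1\ge1$ chosen below, and let $m=2s\bar k$. Define
\begin{align}
Q'=\Big(1-\frac\beta{2m}\Big)Q+\frac\beta{2m}P_0.\nonumber
\end{align}
Then $\tv{Q^{2m}-(Q')^{2m}}\le\beta$. Every $P\in\calP$ satisfies $P(dP/dQ')\le(2m/\beta)P_0p^2\le\Lambda'$, where $\Lambda'=2m\Lambda/\beta$.

Let $\zeta$ and $B$ be as in Lemmas~\ref{lem:forge} and~\ref{lem:amp}. We choose $C_1$ so that
\begin{align}
\log\frac\beta\zeta\ge\frac{B\log(T/\beta)+3}\beta. \label{eq:choice}
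\end{align}
To see that this is possible, note that $\calL\ge1$ and $\log m\le\log(4C_1)+4\calL$. Hence $B\le C_2(1+\log C_1)\calL$ for an absolute constant $C_2$. The right side of \eqref{eq:choice} is at most $(C_2(1+\log C_1)+3)\calL^2/\beta$. The left side is at least $C_1\calL^2/(3\beta)-\calL$. A large absolute constant $C_1$ therefore suffices.

The checker for $Q$ uses three disjoint sets of samples.
\begin{enumerate}
\item It takes $D_o$ samples as the shared dataset and draws the public coins. For these values, it forms $\Phi$ and the simulator of Lemma~\ref{lem:forge}, and then $\Psi$ of Lemma~\ref{lem:amp}, all with reference law $Q'$.
\item It evaluates $\Psi$ on $2m$ samples and rejects if $\Psi\ge\zeta/\beta$.
\item Otherwise, it runs the simulator on $(s+1)\bar k$ samples and returns the result.
\end{enumerate}
The total sample size is $D_o+(5s+1)\bar k\le D_o+CWhk\calL^2/\beta$.

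For property (i) of Definition~\ref{def:check}, condition on the outcome of step~1. Since $(Q')^{2m}\Psi\le\zeta$, Markov's inequality bounds the rejection probability under $Q'$ by $\beta$. Under $Q$, it is therefore at most $2\beta$.

For property (ii), let the samples follow $P\in\calP$, and again condition on the outcome $\omega$ of step~1. Let $e(\omega)$ be the conditional failure probability of the protocol against the adversary of Lemma~\ref{lem:forge}. That adversary is admissible because $\omega$ is public, so $\bbE\,e(\omega)\le\beta$. If $P^m\Phi\le\beta/T$, then Lemma~\ref{lem:forge} shows that the simulator's answer is unacceptable with probability at most $e(\omega)+\beta$. If $P^m\Phi>\beta/T$, apply Markov's inequality to $\log(1/\Psi)\ge0$. Lemma~\ref{lem:amp} and \eqref{eq:choice} give
\begin{align}
P^{2m}\Big[\Psi<\frac\zeta\beta\Big]\le\frac{B\log(T/\beta)+3}{\log(\beta/\zeta)}\le\beta,\nonumber
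\end{align}
so the checker returns an answer with probability at most $\beta$. Averaging over $\omega$, it returns an unacceptable answer with probability at most $2\beta$. Since $Q$ was arbitrary, the theorem follows.
\end{IEEEproof}

\section{Proofs for Section V}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:id}]
For the first inequality, repeat an identity test for $Q$ a total of $O(\log(1/\beta))$ times. Return $Q$ if a majority of the runs accept, and reject otherwise.

For the second, run a checker for $Q$ with error $1/20$, and reject if it rejects. If it returns $\hat P$, let $E=\{\hat p>q\}$. Reject if the frequency of $E$ in $\lceil2/\epsilon^2\rceil$ new samples exceeds $Q(E)+\epsilon$. By Hoeffding's inequality, the test rejects under $Q$ with probability at most $1/20+e^{-4}$. If $\tv{P-Q}>4\epsilon$ and $\hat P$ is acceptable, then
\begin{align}
P(E)-Q(E)\ge\tv{\hat P-Q}-\epsilon>2\epsilon.\nonumber
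\end{align}
Thus the test accepts under such a $P$ with probability at most $1/20+e^{-4}$.
\end{IEEEproof}

The next two lower bounds use the following observation. Let $\pi$ be a prior on $\calP$, and let $\bar P_K=\bbE_{P\sim\pi}P^K$. For independent $P,P'\sim\pi$, the Cauchy--Schwarz inequality gives
\begin{align}
4\tv{\bar P_K-P_0^K}^2\le\bbE\big[(P_0(pp'))^K\big]-1. \label{eq:chi}
\end{align}
Suppose that the right side is at most $1/100$. A checker for $P_0$ with $K$ samples and error $1/20$ then rejects under $\bar P_K$ with probability at most $1/10$. It must therefore return an acceptable answer with probability at least $0.85$, averaged over $\pi$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Upper bound.} Let $v=2/k$. The means $\bfx,\bfx'$ of the two halves of the sample are independent with law $\calN(\bsth^*,vI_d)$. The weights in \eqref{eq:soft} are proportional to $\exp(-\lVert\bsth_r-\bfx\rVert^2/(4v))$. We first recall the argument of \cite{leung}. Differentiation gives $2v\operatorname{div}_\bfx\bar\bsth=\sum_rw_r\lVert\bsth_r-\bar\bsth\rVert^2$. For fixed candidates, Stein's identity yields
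\begin{align}
\bbE\lVert\bar\bsth-\bsth^*\rVert^2
&=\bbE\big[\lVert\bar\bsth-\bfx\rVert^2+2v\operatorname{div}_\bfx\bar\bsth\big]-dv
=\bbE\sum_rw_r\lVert\bsth_r-\bfx\rVert^2-dv\nonumber\\
&\le\min_r\lVert\bsth_r-\bsth^*\rVert^2+4v\log R.\nonumber
\end{align}
The last step holds because $w$ minimizes $\sum_rw_r(\lVert\bsth_r-\bfx\rVert^2+4v\log w_r)$ over the simplex.

The gradient step produces $(1-\lambda_t)\bar\bsth+\lambda_t\bfx'$. Projection does not increase its distance from $\bsth^*$. Rounding moves the point by at most $v/4$ within the unit ball, so it adds at most $v$ to the squared distance. Each rounded coordinate takes at most $4k\sqrt d+1$ values, which gives the bound on $S$.

Let $V_t$ be the expected squared error of the scored answer in round $t$, with $V_0=\lVert\bsth^*\rVert^2$. The previous scored answer is among the candidates, so
\begin{align}
V_t\le(1-\lambda_t)^2V_{t-1}+\lambda_t^2dv+\alpha v.\nonumber
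\end{align}
For $t\le t_0$, multiply by $t^2$ and sum to obtain $V_t\le dv/t+\alpha vt$. For $t>t_0$, the inequality $(1-\lambda_t)^2\le1-1/t_0$ and induction give $V_t\le dv/t_0+\alpha vt_0$. In both cases,
\begin{align}
V_T\le v\Big(\frac dT+\frac d{t_0}+\alpha t_0\Big)\le v\Big(\frac dT+2\sqrt{\alpha d}+\alpha\Big),\nonumber
\end{align}
which is \eqref{eq:gup}.

\emph{Lower bound.} For $\rho\in(0,1]$, let $\bsth^*$ be uniform on $\{\pm\rho/\sqrt d\}^d$. Let $\calP$ be this family of Gaussians, and let $\calF=\calP\cup\{P_0\}$ with $P_0=\calN(0,I_d)$. Since $P_0p^3=e^{3\rho^2}$, assumptions (A1) and (A2) hold with $\Lambda=e^3$. Call $\hat\bsth$ acceptable if $\lVert\hat\bsth-\bsth^*\rVert^2\le\rho^2/4$. An acceptable answer has at most $d/4$ wrong signs.

With at most $d/(16\rho^2)$ samples, any estimator gets each sign wrong with probability at least $\Pr[\calN(0,1)>1/4]>0.4$. If $\gamma$ is its probability of being acceptable, then $0.4\le\gamma/4+1-\gamma$. Therefore
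\begin{align}
\gamma\le0.8. \label{eq:signs}
\end{align}

First, let the adversary keep one fixed position honest and send zeros elsewhere. The answer then depends on at most $D_o+kT$ samples. With $\rho^2=\min\{1,d/(16(D_o+kT))\}$, inequality \eqref{eq:signs} gives risk at least $\rho^2/20$.

Second, suppose that $K\le\sqrt d/(16\rho^2)$. The right side of \eqref{eq:chi} is
\begin{align}
\cosh^d(K\rho^2/d)-1\le e^{K^2\rho^4/(2d)}-1\le e^{1/512}-1<1/100.\nonumber
\end{align}
A checker for $P_0$ with error $1/20$ would be acceptable with probability at least $0.85$, contrary to \eqref{eq:signs}. Hence $K(1/20)>\sqrt d/(16\rho^2)$. Apply Theorem~\ref{thm:lower} with $\beta=1/40$ and
\begin{align}
\rho^2=\min\bigg\{1,\frac{c\sqrt d}{D_o+k\log^2(2kST)}\bigg\},\nonumber
\end{align}
where $c$ is sufficiently small. The protocol's error must exceed $1/40$, so its worst-case risk is at least $\rho^2/160$. The larger of the two risk bounds gives \eqref{eq:glow}.
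\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:parity}]
Let $P_0$ be uniform on $\{\pm1\}^{d+1}$, and let $\calF=\calP\cup\{P_0\}$. Each parity has density $p_I=1+y\prod_{i\in I}x_i\in\{0,2\}$, so $\Lambda=4$. Moreover, $P_0(p_Ip_{I'})=1+\one\{I=I'\}$. For the uniform prior and $K\le d-7$, the right side of \eqref{eq:chi} is $(2^K-1)2^{-d}<1/100$.

By Parseval's identity, a classifier has correlation at least $0.2$ with at most $25$ parities. Since $P^K\le2^KP_0^K$, any procedure with $K$ samples is acceptable with average probability at most $25\cdot2^{K-d}<0.85$. Thus $K(1/20)>d-7$, and Theorem~\ref{thm:lower} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:majority}]
Each honest cluster sends its own batch of samples and a table of all earlier batches, indexed by round and cluster. It takes each entry for the preceding round from the corresponding sender. It fills older entries by a majority vote over the received tables, choosing arbitrarily if there is no majority. Honest clusters form a strict majority in every round. By induction, every honest table records every earlier honest batch correctly.

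Fix $E\subseteq\calZ$. Call a round \emph{good} if the frequency of $E$ in each of its honest batches is within $\epsilon/2$ of $P(E)$. Given the past, a round is good with probability at least $1-2Re^{-k\epsilon^2/2}\ge3/4$. By the Azuma--Hoeffding inequality, more than half of the first $T-1$ rounds are good, except with probability $e^{-(T-1)/8}$.

In round $T$, estimate $P(E)$ by taking the median of the recorded frequencies within each round, and then the median over rounds. On the event above, the estimate is within $\epsilon/2$ of $P(E)$. By a union bound, with probability at least $1-\beta$ this holds for all sets $\{z:P_1(z)>P_2(z)\}$ with $P_1,P_2\in\calP$. As in minimum distance estimation \cite{yatracos}, return any $\hat P\in\calP$ that matches all these estimates to within $\epsilon/2$. The true $P$ qualifies. Applying the two bounds to the set $\{\hat P>P\}$ gives $\tv{\hat P-P}\le\epsilon$.
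\end{IEEEproof}

\end{document}
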